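\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\floatstyle{ruled}
\newfloat{Algorithm}{tbp}{lop}[section]

\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bP}{\bar P}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\DeclareMathOperator{\re}{Re}

\title{Hearing the Clusters of a Graph with One Bit per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a distributed spectral clustering algorithm in which each node broadcasts a single bit per round. Consider any connected graph with $N$ nodes and polynomially bounded weight ratios, and let $1/\mathrm{poly}(N)\le\epsilon\le1$. With no prior knowledge of the spectrum, the algorithm finds the Laplacian eigenvalue $\lambda_2$ within a factor $1+\epsilon$, and a vector with Rayleigh quotient at most $(1+\epsilon)\lambda_2$, in $O(\log N/\sqrt{\epsilon\lambda_2})$ rounds with high probability. If $\lambda_3\ge(1+\epsilon)\lambda_2$, the same number of rounds gives every node its entry of the Fiedler vector to inverse polynomial accuracy. Higher eigenvectors are obtained in a similar way. For fixed $\epsilon$ the clustering time is optimal up to a constant factor, even among algorithms with messages of unlimited size. This strengthens the wave equation method of Sahai, Speranzon and Banaszuk, which exchanges real numbers. We apply the result to distributed estimation of conductance.
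\end{abstract}

\noindent\emph{Keywords:} Distributed algorithms, Spectral clustering, Quantized communication

\section{Introduction}

A network of sensors or processors often has to discover its own cluster structure, using only the links between neighbors. The time this takes is limited in two ways: information moves one hop per round, and a link carries few bits in a round. Most distributed eigenvector algorithms account for the first limit only. Their messages are real numbers, or words whose length grows with the network and with the required accuracy. In this paper we show that the second limit costs only a constant factor in the worst case, even when the links carry one bit at a time.

\subsection{Spectral clustering}

Spectral clustering labels each node by the signs of its entries in the low eigenvectors of the Laplacian~\cite{Fiedler,Luxburg}. Kempe and McSherry~\cite{KM} compute these vectors in a time proportional to the mixing time of the random walk, up to logarithms. Sahai, Speranzon and Banaszuk~\cite{SSB} replaced the walk by a wave. Their main result is that each node can read its eigenvector entries from the Fourier transform of its own displacement, after some finite time. They estimate this time as $O(1/\sqrt{\lambda_2})$, with a further dependence on the spacing of the frequencies. The displacements are exchanged as exact real numbers.

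\subsection{Quantized wave method}

We obtain the square root speedup with one-bit messages, and with explicit guarantees on time, accuracy and failure probability. Theorem~\ref{thm:main} gives the Fiedler vector in $O(\log N/\sqrt{\epsilon\lambda_2})$ rounds when $\lambda_3\ge(1+\epsilon)\lambda_2$. With no gap assumption, the same time gives $\lambda_2$ and a vector that attains it, both up to a factor $1+\epsilon$. The first $k$ eigenvectors take $O(k\log N/\Delta)$ rounds, where $\Delta$ is the spacing of the lowest frequencies $\sqrt{\lambda_j}$. There is no restriction on the degrees. Proposition~\ref{prop:lower} shows that $\Omega(\log N/\sqrt{\lambda_2})$ rounds are needed, however large the messages are.

The algorithm drives a lightly damped wave near resonance and feeds the response back as the next input. Four difficulties arise when the messages are short. A quantizer with few levels may saturate, so we let each node widen its range in anticipation of its neighbors. Rounding errors are amplified by the resonance, so we shift them away from the resonant frequency. They may also cancel the desired mode while it is still weak, which we prevent by adding a matching amount of private noise. Finally, high accuracy seems to require many digits of the eigenvalue, which no node knows. We avoid this by letting each node predict its signal from its own past.

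Section~\ref{sec:related} sets up the model and reviews earlier work. Section~\ref{sec:wave} develops the quantized wave and the procedures built on it. Section~\ref{sec:perf} proves the upper and lower bounds, Section~\ref{sec:cond} treats conductance, and Section~\ref{sec:concl} concludes.

\section{From real numbers to single bits: Related work}
\label{sec:related}

Let $\mathcal G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes, hop diameter $D$, and weights $W_{ij}=W_{ji}$ that are positive exactly on the edges. Put
\[
P_{ij}=\frac{W_{ij}}{\sum_{j'}W_{ij'}},\qquad L=I-P,\qquad \bP=\frac{I+P}2,\qquad
\pi_i=\frac{\sum_jW_{ij}}{\mathrm{vol}},\qquad \mathrm{vol}=\sum_{i,j}W_{ij}.
\]
We use the inner product $\langle x,y\rangle=\sum_i\pi_ix_i\overline{y_i}$ and its norm $\|\cdot\|$. Then $\|\bP\|\le1$, and $L$ is self-adjoint, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2$ and real orthonormal eigenvectors $v^{(1)}=\one,v^{(2)},\dots,v^{(N)}$. We write
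\[
x^\perp=x-\langle x,\one\rangle\one,\qquad \mathcal R(x)=\langle Lx,x\rangle/\|x^\perp\|^2 ,
\]
so that $\min\mathcal R=\lambda_2$. Absolute values, products, maxima and inequalities of vectors are taken entrywise.

Time runs in synchronous rounds. In each round every node broadcasts one bit and receives the bit of each neighbor. Nodes are anonymous and have private random numbers. As in~\cite{SSB}, local arithmetic is exact. A node knows the weights of its own edges and a common integer $\ell\ge8$ such that $W_{ij}\ge2^{-\ell}\,\mathrm{vol}$ on every edge. If the weight ratios are polynomially bounded, one can take $\ell=O(\log N)$. The number $2^{-\ell}$ will also be our accuracy and failure probability, and $\ell$ may be increased at will. We have $\pi_i\ge2^{-\ell}$, and
\begin{equation}\label{eq:basic}
N\le2^\ell,\qquad \|x\|\le\max_i|x_i|\le2^{\ell/2}\|x\|,\qquad \lambda_2\ge4^{-\ell}.
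\end{equation}
For the last bound, note that two entries of $v^{(2)}$ differ by at least $1$. A path between them contributes at least $2^{-\ell}/N$ to $\langle Lv^{(2)},v^{(2)}\rangle$.

The method of~\cite{SSB} iterates
\begin{equation}\label{eq:ssb}
u(t)=2u(t-1)-u(t-2)-c^2Lu(t-1)
\end{equation}
from a random initial condition. Zhu, Klus and Sahai~\cite{ZKS} replace its Fourier transform by dynamic mode decomposition. They prove exact recovery from $4N$ real samples and observe that fewer often suffice. The averaging dynamics of Becchetti et al.~\cite{BCNPT} recovers clusters in special graph families, also with real messages.

The closest result with bounded messages is due to Maus and de Vos~\cite{MdV}. They approximate $\lambda_2$ within a constant factor in $O(\log^2N/\lambda_2)$ rounds of $O(\log N)$ bits. They also give an algorithm with $N^{o(1)}(\sqrt N+D)$ rounds, which can be faster than ours when both $\lambda_2$ and $D$ are small. A stronger benchmark in terms of $\lambda_2$ is Chebyshev iteration~\cite{GVL} with known spectral parameters. It needs $O(\log N/\sqrt{\epsilon\lambda_2})$ steps, and hence $O(\log^2N/\sqrt{\epsilon\lambda_2})$ bits per link if it is run with words of $O(\log N)$ bits. We save a further factor $\log N$ over this count, which is all that can be saved for fixed $\epsilon$.

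Quantization has been studied extensively for averaging. Zooming quantizers give exponential convergence with an alphabet that may depend on $N$~\cite{CFFZ}, or with one bit at a guaranteed rate that deteriorates with $N$~\cite{LFXZ}. Accelerated averaging with compressed vectors is treated in~\cite{TU,YYJWZ}. These works do not compute eigenvectors. Analyses of the noisy power method~\cite{HP,AEM} require the noise along the desired eigenvector to be small compared with its initial amplitude. That amplitude is only about $N^{-1/2}$ times the norm of the signal, and a fixed number of bits does not guarantee such precision.

Several of our ingredients are borrowed. Besides the wave of~\cite{SSB} and zooming, we use Nesterov's extrapolation~\cite{Nesterov} for damping, and sigma-delta modulation~\cite{DD}, a form of error feedback that has been applied to graph filters in~\cite{QEF}. Our rule for the quantizer range is a running version of Rubio de Francia's construction of weights~\cite{RdF}. The local predictor is in the spirit of Aitken~\cite{Aitken}.

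We also use three results from the beeping model, which our model simulates. Nodes with distinct identifiers of $O(\ell)$ bits can elect a leader in $O(D+\ell)$ rounds without knowing $D$~\cite{DBB}. A leader can inform all nodes of a number $\hat D\in[D,2D]$ in $O(D)$ rounds, and can broadcast $p$ bits in $O(D+p)$ rounds~\cite[Lemma~5 and Theorem~1]{CD}.

\section{Quantized wave based computation}
\label{sec:wave}

The wave is controlled by a \emph{tuning} $(\sigma,a)$, with $\gamma=\re a\in(0,1]$, of one of two types:
\[
\text{\emph{band}: }\ \sigma=0,\ \ a=\gamma+\ii\omega,\ \ 0\le\omega\le\sqrt2;
\qquad
\text{\emph{edge}: }\ a=\gamma,\ \ 2\gamma^2\le\sigma\le\lambda_2 .
\]
Define
\[
\zeta=\sigma-a^2,\qquad g=\gamma|a|,\qquad G(\lambda)=\frac g{\lambda-\zeta},\qquad G=G(L).
\]
Then $|a|^2\le|\zeta|\le3$ and $g\le2$. In particular $\|L-\zeta\|\le6$ and $|(L-\zeta)x|\le10\bP|x|$. For a band tuning, $\lambda-\zeta=(\sqrt\lambda-\omega+\ii\gamma)(\sqrt\lambda+\omega-\ii\gamma)$, which gives
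\begin{equation}\label{eq:band}
|G(\lambda)|\le\frac{\gamma}{|\sqrt\lambda-\omega+\ii\gamma|},\qquad\text{and}\qquad
|G(\lambda)|\ge\tfrac14\ \text{ if }\ |\sqrt\lambda-\omega|\le\gamma .
\end{equation}
For real $a$ we have
\begin{equation}\label{eq:edge}
G(\lambda)=\frac{\gamma^2}{\lambda-\sigma+\gamma^2}.
\end{equation}
Thus $\|G\|\le1$ for both types.

Let $z$ be the unit delay, so that sequences indexed by $t\ge0$ are power series in $z$. Put $w=1-z$ and
\[
\chi_\lambda(z)=(a+8w)^2+(\lambda-\sigma)(1-w^2),\qquad
\psi=\frac\gamma{\gamma+w},\qquad
\sum_{t\ge0}\varphi(t)z^t=\frac{\chi_0(z)}{\chi_0(1)}\,\frac{\psi^4}w .
\]
Each node keeps a private displacement $u_i(t)$ and broadcasts a quantized version $h_i(t)$. For an input vector $r$, the displacements obey $\chi_0u+(1-w^2)Lh=\varphi r$, that is,
\begin{multline}\label{eq:wave}
(a+8)^2u(t)=(128+16a+2\sigma)u(t-1)-(64+\sigma)u(t-2)\\
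-L\bigl(2h(t-1)-h(t-2)\bigr)+\varphi(t)r .
\end{multline}
With $a=\sigma=0$ and no forcing, this is Eq.~\eqref{eq:ssb} with $c=1/8$, except that $L$ acts on an extrapolated value.

Algorithm~\ref{alg:wave} describes one \emph{call} of the wave. Its inputs are $r$ and a real vector $f\ge|r|$, which is a floor for the quantizer range $s$. Its outputs are an approximation $d$ of $(L-\zeta)^{-1}r$ and a private noise vector $\xi$. The symbol $\lceil x\rceil_2$ denotes the least number $2^p\ge x$ with $p\in\mathbb Z$.

\begin{Algorithm}[ht]
\caption{One call of the quantized wave at node $i$. The sequences $u,y,h,e$ vanish for $t<0$. The range $s_i(-n-1)$ is the last range of the previous call.}\label{alg:wave}
\begin{algorithmic}[1]
\For{$t=-n,\dots,n-1$}
 \If{$t\ge0$}
  \State compute $u_i(t)$ from Eq.~\eqref{eq:wave}
  \State $y_i(t)\gets u_i(t)-4e_i(t-1)+6e_i(t-2)-4e_i(t-3)+e_i(t-4)$
 \EndIf
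 \State $s_i(t)\gets\min\bigl\{Ks_i(t-1),\ \lceil\max\{|y_i(t)|,\ f_i,\ \tfrac14(\bP s(t-1))_i\}\rceil_2\bigr\}$
 \State broadcast $s_i(t)/s_i(t-1)$
 \If{$t\ge0$}
  \State $h_i(t)\gets\texttt{Round}(y_i(t),\,2^{-b}s_i(t))$, \quad $e_i(t)\gets h_i(t)-y_i(t)$
  \State broadcast $2^bh_i(t)/s_i(t)$
 \EndIf
\EndFor
\State $d_i\gets\frac1n\sum_{t=0}^{n-1}h_i(t)$
\State $\xi_i\gets$ uniform on $[-\rho_i,\rho_i]$, where $\rho_i^2=\frac{4^{-b}}n\sum_{t=0}^{n-1}s_i(t)^2$
\end{algorithmic}
\end{Algorithm}

Here $\texttt{Round}(y,\eta)$ moves the real and imaginary parts of $y$ at random to adjacent multiples of $\eta$, preserving their means. All random choices are independent. Thus
\begin{equation}\label{eq:shape}
h=u+w^4e,\qquad |e(t)|\le2^{1-b}s(t).
\end{equation}
A \emph{run} is a sequence of calls $m=0,1,\dots$ with the same tuning, starting from the range $s=\one$. Call $m$ has inputs $r_m,f_m$ and outputs $d_m,\xi_{m+1}$. The run is \emph{admissible} if
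\begin{equation}\label{eq:adm}
f_0\le200\cdot\one,\qquad f_{m+1}\le200\bigl(f_m+\bP|d_m|+|\xi_{m+1}|\bigr).
\end{equation}

We will fix absolute constants in the order $K,c_0,\kappa,\delta,b,n_0$, and set $n=\lceil n_0/\gamma\rceil$. Last, we let the integer $J$ be a sufficiently large constant multiple of $\ell$. The letter $C$ denotes absolute constants that do not depend on any of these choices. Constants in $O(\cdot)$ may depend on them.

\begin{proposition}\label{prop:range}
Let $K\ge16$ be a sufficiently large power of two, let $b\ge1$, and let $n_0$ be sufficiently large. In an admissible run on any graph, at every step,
\[
|y(t)|\le s(t),\qquad \tfrac18s(t-1)\le s(t)\le Ks(t-1).
\]
Hence a call takes $O(1/\gamma)$ one-bit rounds, after which the neighbors of node $i$ know $d_i$ exactly.
\end{proposition}

\begin{proof}
We first claim that, throughout the run,
\begin{equation}\label{eq:harnack}
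s(t)\ge\tfrac14\bP s(t-1),\qquad \bP s(t)\le4Ks(t).
\end{equation}
The second inequality holds for $s=\one$. If it holds at time $t-1$, both terms of the minimum defining $s(t)$ are at least $\frac14\bP s(t-1)$. This gives the first inequality, and then $\bP s(t)\le K\bP s(t-1)\le4Ks(t)$. Since $\bP s\ge s/2$, we also get $s(t)\ge s(t-1)/8$.

We now use induction over calls and steps to show that $f\le s(t)$ for $t\ge-1$, and that $|y(t)|\le s(t)$. Let $s'$ be the last range of call $m$. By induction, $f_m\le s'$, $|d_m|\le2\cdot8^ns'$ and $|\xi_{m+1}|\le8^ns'$. By \eqref{eq:adm} and \eqref{eq:harnack},
\[
f_{m+1}\le200(8K+2)8^ns'\le K^ns'
\]
for large $n_0$. Likewise $f_0\le K^n\one$. So in each call the first $n$ steps raise the range to at least $f$, and it stays there.

Let $t\ge0$ and suppose $|y|\le s$ at earlier times. At those times $|e|\le s$ and $|h|\le2s$, and hence $|u|\le Cs$ by \eqref{eq:shape}. Next,
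\begin{equation}\label{eq:chi0}
\frac{\chi_0(z)}{\chi_0(1)}=1+c_1\frac w\gamma+c_2\frac{w^2}{\gamma^2},\qquad |c_1|\le16,\quad|c_2|\le66,
\end{equation}
because $|\chi_0(1)|=|\zeta|\ge|a|^2$. The series $\psi$ has nonnegative coefficients with sum $1$, and $\psi w/\gamma=1-\psi$. Therefore $|\varphi(t)|\le C$. Finally, \eqref{eq:harnack} gives
\[
|L(2h(t-1)-h(t-2))|\le8\bP s(t-1)+4\bP s(t-2)\le(32K+16)s(t-1).
\]
As $|a+8|^2\ge64$, Eq.~\eqref{eq:wave} yields $|y(t)|\le(C+K/2)s(t-1)$. For $K\ge2C$ this is at most $Ks(t-1)$, so $|y(t)|\le s(t)$.

Each step therefore transmits a power of two in $[1/8,K]$ and at most two integers in $[-2^b,2^b]$. This takes a constant number of bits.
\end{proof}

\begin{remark}
A range shared by all nodes would have to cover the largest entry of the signal, which can be of order $\sqrt N$ times its norm. A range that follows only the local signal can be overtaken by a wave arriving from a neighbor. The term $\frac14\bP s$ prevents this, and the next proof shows that it increases $\|s\|$ only by a constant factor.
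\end{remark}

\begin{proposition}\label{prop:solve}
For each $\delta\in(0,1)$ there are $b$ and $n_0$ with the following property. In an admissible run, put $u^*_m=(L-\zeta)^{-1}r_m$ and
\[
q_0=1,\qquad q_{m+1}=\delta\bigl(\|u_m^*\|+\|f_m\|+q_m\bigr).
\]
Then, for every outcome of the random choices,
\begin{equation}\label{eq:solve}
\|d_m-u_m^*\|\le q_{m+1},\qquad\|\xi_{m+1}\|\le q_{m+1}.
\end{equation}
Moreover, for each eigenvector $v=v^{(j)}$ there are deterministic numbers $B$ and $\tau_t$, the same for all calls, with $|B-1|\le\delta$ and $|\tau_t|\le C/\sqrt n$, such that
\begin{equation}\label{eq:mart}
\langle d_m,v\rangle=B\langle u_m^*,v\rangle+\sum_{t=0}^{n-1}\tau_t\langle e(t),v\rangle .
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $m$ from the vectors. By \eqref{eq:wave} and \eqref{eq:shape}, $\chi_Lh=\varphi r+w^4\chi_0e$. Since $\chi_\lambda(1)=\lambda-\zeta$, on the eigenspace of $\lambda$ this reads
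\begin{equation}\label{eq:transfer}
h=\frac{H_\lambda}w\,u^*+F_\lambda e,\qquad
H_\lambda=\psi^4\,\frac{\chi_0(z)}{\chi_0(1)}\,\frac{\chi_\lambda(1)}{\chi_\lambda(z)},\qquad
F_\lambda=w^4\frac{\chi_0(z)}{\chi_\lambda(z)} .
\end{equation}
We claim that for every eigenvalue these rational functions have no poles in $|z|\le1$, and satisfy there
\begin{equation}\label{eq:hinf}
|F_\lambda|\le C,\qquad|H_\lambda-1|\le C\min\{1,\varrho\},\qquad\text{where }\varrho=|w|/\gamma .
\end{equation}
In the disc $\re w\ge|w|^2/2$, so $|\psi|\le\sqrt2/(1+\varrho)$ and $|\psi-1|\le\varrho$. This settles $\lambda=0$, where $H_0=\psi^4$ and $F_0=w^4$. All other eigenvalues lie in $[\sigma,2]$. For these, factor $\chi_\lambda=\chi^+\chi^-$ pointwise, with
\[
\chi^\pm=a+8w\pm\ii\sqrt{\lambda-\sigma}\,\sqrt{1-w^2},\qquad\re\sqrt{1-w^2}\ge0 .
\]
Since $|\sqrt{1-w^2}-1|=|w|^2/|1+\sqrt{1-w^2}|\le|w|^2$, we have
\[
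\re\chi^\pm\ge\gamma+(4-\sqrt2)|w|^2,\qquad|\chi^\pm(z)-\chi^\pm(1)|\le C|w| .
\]
Thus $|\chi_\lambda|\ge(\gamma+|w|^2)^2$, which excludes poles and bounds $F_\lambda$. Also $|\chi^\pm(1)/\chi^\pm(z)-1|\le C\varrho$. Together with \eqref{eq:chi0} and the bounds on $\psi$, this proves \eqref{eq:hinf}.

By Parseval's identity, the squared moduli of the coefficients of $(H_\lambda-1)/w$ sum to at most $C/\gamma$. Also, multiplication by $F_\lambda$ is causal and has norm at most $C$ on square summable sequences. Write $\rms x^2=\frac1n\sum_{t=0}^{n-1}\|x(t)\|^2$. Summing over an orthonormal eigenbasis gives
\begin{equation}\label{eq:rms}
\rms{h-u^*}\le Cn_0^{-1/2}\|u^*\|+C2^{-b}\rms s .
\end{equation}

It remains to bound the range. Its update rule implies
\[
\|s(t)\|\le2\|y(t)\|+2\|f\|+\tfrac12\|s(t-1)\| .
\]
Assume inductively that the inherited range has norm at most $C\sqrt n\,q_m/\delta$, as it does for $m=0$. For $n_0$ large in terms of $\delta$, the first $n$ steps give $\|s(-1)\|\le4\|f\|+q_m$. Hence $\rms s\le4\rms y+8\|f\|+q_m$. As $y=h-e$, Eq.~\eqref{eq:rms} gives $\rms y\le C\|u^*\|+C2^{-b}\rms s$. For large $b$ we conclude that
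\[
\rms s\le C(\|u^*\|+\|f\|+q_m)=Cq_{m+1}/\delta .
\]
This continues the induction, since $\|s(n-1)\|\le\sqrt n\,\rms s$. Now $\|d-u^*\|\le\rms{h-u^*}$ and $\|\xi\|\le2^{-b}\rms s$, so \eqref{eq:solve} holds for large $b$ and $n_0$.

To obtain \eqref{eq:mart}, average \eqref{eq:transfer} over $0\le t<n$. The number $B$ is the mean of the first $n$ coefficients of $H_\lambda/w$, so $|B-1|\le Cn_0^{-1/2}$. Each $n\tau_t$ is a sum of at most $n$ coefficients of $F_\lambda$, so $|n\tau_t|\le C\sqrt n$ by the Cauchy--Schwarz inequality.
\end{proof}

We now feed the response back as the next input. Fix a number $\beta$ with $|\beta|\le1$. Start from $x_0=0$ and a vector $\xi_0$ with independent entries uniform on $[-1,1]$, and iterate
\begin{equation}\label{eq:iter}
r_m=g(x_m+\xi_m)-\beta(L-\zeta)x_m,\qquad f_m=|r_m|+|\xi_m|,\qquad x_{m+1}=\beta x_m+d_m .
\end{equation}
This is inverse iteration, in which $\beta x_m$ predicts the next iterate and the wave computes the correction. Each node knows the entries of $x_m$ at its neighbors, so it can form its entry of $r_m$. The run is admissible because
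\[
r_{m+1}=\beta\bigl(r_m-g\xi_m-(L-\zeta)d_m\bigr)+g(d_m+\xi_{m+1}).
\]
Here $u_m^*=(G-\beta)x_m+G\xi_m$ and $\|f_m\|\le6\|u_m^*\|+q_m$. Proposition~\ref{prop:solve} therefore gives
\begin{equation}\label{eq:noisy}
\|x_{m+1}-Gx_m\|\le q_m+q_{m+1},\qquad q_{m+1}\le9\delta\bigl(\|(G-\beta)x_m\|+q_m\bigr).
\end{equation}
These bounds alone would allow the errors to erase a weak mode. The private noise rules this out.

\begin{proposition}\label{prop:excite}
There is an absolute constant $c_0\in(0,1)$ such that the following holds for all $\delta\le1/40$. If $|G(\lambda_j)|\ge1/4$, then iteration \eqref{eq:iter} satisfies
\[
|\langle x_J,v^{(j)}\rangle|+\|\xi_J\|\ge c_0^J
\]
with probability at least $1-2^{\ell-J}$.
\end{proposition}

\begin{proof}
Let $v=v^{(j)}$, $\mu=\beta+B(G(\lambda_j)-\beta)$ and $\nu=BG(\lambda_j)$. Both $|\mu|$ and $|\nu|$ lie in $[1/5,2]$. Put $A_m=\mu\langle x_m,v\rangle+\nu\langle\xi_m,v\rangle$. By \eqref{eq:mart}, $\langle x_{m+1},v\rangle=A_m+M$, where $M=\sum_t\tau_t\langle e(t),v\rangle$. Thus
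\[
A_{m+1}=\mu(A_m+M)+\nu\,\Xi,\qquad\Xi=\langle\xi_{m+1},v\rangle .
\]
Condition on everything before call $m$. Almost surely $A_m\ne0$. Define
\[
\Gamma_t=\frac{4^{-b}}n\sum_{t'=0}^t\sum_i\pi_i^2v_i^2s_i(t')^2,\qquad\Gamma=\Gamma_{n-1}.
\]
The number $\Gamma_t$ is determined before the rounding at step $t$. Given the past, the $t$-th term of $M$ has mean zero and second moment at most $C(\Gamma_t-\Gamma_{t-1})$. Given all the roundings, $\Xi$ is a sum of independent centered uniform variables, with variance $\Gamma/3$. Its density is even and log-concave. Such a density is at most the reciprocal of its standard deviation~\cite{Hensley}.

Let $0<\theta\le1/10$ and $\Lambda=\theta^{2/3}|A_m|^2$. We split the event $|A_{m+1}|\le\theta|A_m|$ into two cases.
\begin{description}
\item[\emph{Case i)}] $\Gamma>\Lambda$. Given the roundings, the event confines $\Xi$ to an interval of length at most $10\theta|A_m|$. The probability is at most $C\theta|A_m|/\sqrt\Lambda=C\theta^{2/3}$.
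\item[\emph{Case ii)}] $\Gamma\le\Lambda$. The event requires $|M|+|\Xi|\ge|A_m|/20$. In this case $M$ equals the martingale sum of those terms with $\Gamma_t\le\Lambda$, which has second moment at most $C\Lambda$. Also $\mathbb E[\Xi^2;\Gamma\le\Lambda]\le\Lambda$. By Chebyshev's inequality, the probability is at most $C\theta^{2/3}$.
\end{description}
Since $2/3>1/2$, integrating this tail bound shows that the conditional mean of $|A_{m+1}|^{-1/2}$ is at most $C|A_m|^{-1/2}$. The variance of $\langle\xi_0,v\rangle$ is at least $2^{-\ell}/3$, so the density bound gives $\mathbb E|A_0|^{-1/2}\le C2^{\ell/4}$. By Markov's inequality,
\[
\Pr\bigl(|A_J|<2c_0^J\bigr)\le\sqrt2\,c_0^{J/2}\,C^{J+1}2^{\ell/4}\le2^{\ell-J}
\]
for a small absolute $c_0$. Finally, $|A_J|\le2(|\langle x_J,v\rangle|+\|\xi_J\|)$.
\end{proof}

The constant $c_0$ does not depend on $\delta$. We set $\kappa=c_0/100$ and take $\delta$ sufficiently small in terms of $\kappa$. Three choices of $\beta$ now give three procedures.

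The first is a \emph{test} for resonance. Run \eqref{eq:iter} for $J$ calls with $\beta=G(0)$. Node $i$ raises an alarm if $|(Lx_J)_i|+|\xi_{J,i}|>(c_0/2)^J$.

\begin{proposition}\label{prop:test}
If $|G(\lambda_j)|\ge1/4$ for some $j\ge2$, then some node raises an alarm with probability at least $1-2^{\ell-J}$. If $|G(\lambda_j)|\le\kappa$ for all $j\ge2$, then no node does.
\end{proposition}

\begin{proof}
For $j\ge2$ we have $|\langle x_J,v^{(j)}\rangle|\le4^\ell\|Lx_J\|$ by \eqref{eq:basic}. On the event of Proposition~\ref{prop:excite}, some node thus sees a value of at least $4^{-\ell}c_0^J/2>(c_0/2)^J$.

For the second claim let $Z_m=\|x_m^\perp\|+q_m/\kappa$. Since $(G-\beta)\one=0$, Eq.~\eqref{eq:noisy} gives $q_{m+1}\le18\delta Z_m$ and
\[
Z_{m+1}\le\kappa Z_m+2q_{m+1}/\kappa\le2\kappa Z_m .
\]
Every node sees at most $2^{\ell/2+1}Z_J\le2^{\ell/2+1}(2\kappa)^J/\kappa<(c_0/2)^J$.
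\end{proof}

The second procedure extracts an isolated eigenvector to high accuracy.

\begin{proposition}\label{prop:vector}
Suppose $|G(\lambda_j)|\ge1/4$ and $|G(\lambda_{j'})|\le\kappa$ for all $j'\ne j$. With $3J$ calls the nodes can compute a vector $x$ such that, with probability at least $1-2^{\ell-J}$,
\[
\|x-\alpha v^{(j)}\|\le2^{1-2J}|\alpha|\qquad\text{for some complex }\alpha\ne0 .
\]
\end{proposition}

\begin{proof}
Write $x_m=\alpha_mv^{(j)}+x_m'$ with $x_m'\perp v^{(j)}$.

\emph{Amplification.} Run \eqref{eq:iter} for $J$ calls with $\beta=0$. Let $Z_m=\|x_m'\|+q_m/\kappa$. By \eqref{eq:noisy}, $q_{m+1}\le9\delta(|\alpha_m|+Z_m)$, and hence
\[
Z_{m+1}\le2\kappa\max\{|\alpha_m|,Z_m\},\qquad
|\alpha_{m+1}|\ge\tfrac14|\alpha_m|-2\kappa\max\{|\alpha_m|,Z_m\}.
\]
So the inequality $Z_m\le|\alpha_m|$ persists once it holds. If it fails at $m=J$, it has failed throughout. In that case $|\alpha_J|+\|\xi_J\|\le2Z_J\le2(2\kappa)^J/\kappa<c_0^J$. By Proposition~\ref{prop:excite}, we may therefore assume $0<Z_J\le|\alpha_J|$.

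\emph{Local prediction.} We continue the same run, but no longer use the private noise. Redefine $x_{J-1}=0$. For $m\ge J$, let $\beta_{m,i}$ be the point of the closed unit disc nearest to $x_{m,i}/x_{m-1,i}$, or $0$ if the denominator vanishes. The neighbors of $i$ can compute this number. Put
\begin{gather*}
r_m=gx_m-(L-\zeta)(\beta_mx_m),\qquad x_{m+1}=\beta_mx_m+d_m,\\
f_m=|r_m|+\Theta_m,\qquad\Theta_{m,i}=\min_{|\beta|\le1}\bigl(\bP|x_m-\beta x_{m-1}|\bigr)_i .
\end{gather*}
Let $\beta$ be any scalar with $|\beta|\le1$. Projection onto the disc does not increase distances, so $|\beta_m-\beta||x_{m-1}|\le|x_m-\beta x_{m-1}|$. Using $|x_m|\le|x_{m-1}|+|x_m-\beta x_{m-1}|$, we get
\begin{equation}\label{eq:pred}
|\beta_m-\beta|\,|x_m|\le3\,|x_m-\beta x_{m-1}| .
\end{equation}

We check admissibility. For call $J$ it follows from $x_J=d_{J-1}$ and $\beta_J=0$. For later calls, \eqref{eq:pred} gives $\Theta_{m+1}\le\bP|d_m|+3\Theta_m$. Moreover, for every scalar $\beta$,
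\[
r_{m+1}=g(x_{m+1}-\beta x_m)+\beta\bigl(r_m-(L-\zeta)d_m\bigr)-(L-\zeta)\bigl((\beta_{m+1}-\beta)x_{m+1}\bigr).
\]
At node $i$, take the $\beta$ that attains $\Theta_{m+1,i}$ and apply \eqref{eq:pred}. This gives $|r_{m+1}|\le34\Theta_{m+1}+|r_m|+10\bP|d_m|$, and \eqref{eq:adm} follows.

For convergence, let $\mu=G(\lambda_j)$ and
\[
U_m=\|x_m-\mu x_{m-1}\|,\qquad Y_m=\|x_m'\|+\kappa U_m+q_m .
\]
Then $\|\Theta_m\|\le U_m$. Since $u_m^*=Gx_m-\beta_mx_m$, Eq.~\eqref{eq:pred} with $\beta=\mu$ gives $\|u_m^*\|\le2\|x_m'\|+3U_m$. Therefore $q_{m+1}\le22\delta Y_m/\kappa\le\kappa Y_m/3$. As $\|x_{m+1}-Gx_m\|\le q_{m+1}$, we have
\[
\|x_{m+1}'\|\le\kappa\|x_m'\|+q_{m+1},\qquad U_{m+1}\le2\|x_m'\|+q_{m+1},\qquad|\alpha_{m+1}|\ge\tfrac14|\alpha_m|-q_{m+1}.
\]
Thus $Y_{m+1}\le4\kappa Y_m$, and $|\alpha_{m+1}|\ge|\alpha_m|/5$ whenever $Y_m\le2|\alpha_m|$. Initially $Y_J\le Z_J+\kappa\|x_J\|\le2|\alpha_J|$. Each call therefore at least halves $Y_m/|\alpha_m|$, and we output $x_{3J}$.
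\end{proof}

The third procedure needs no gap, and allows $\lambda_2$ to be a multiple eigenvalue.

\begin{proposition}\label{prop:nogap}
Let $2^{-\ell}\le\epsilon\le1$. Suppose the nodes know a number $\sigma$ with $\sigma\le\lambda_2\le(1+\kappa\epsilon/4)\sigma$, and use the edge tuning with $\gamma^2=\kappa\epsilon\sigma/4$. With $O(\ell)$ calls they can compute a real vector with Rayleigh quotient at most $(1+\epsilon)\lambda_2$, with probability at least $1-2^{\ell-J}$.
\end{proposition}

\begin{proof}
All quantities are real. By \eqref{eq:edge}, $G(\lambda_2)\ge1/2$, $G(\lambda_j)>0$ for $j\ge2$, and $-\kappa/2\le G(0)<0$. Run \eqref{eq:iter} for $J$ calls with $\beta=\kappa$. Put
\[
X_m=\kappa^{-m}x_m,\quad Q_m=\kappa^{-m}q_m,\quad T=G/\kappa-I,\quad Y_m=X_{m+1}-X_m,\quad S=\sum_{m<J}\|Y_m\|^2 .
\]
By \eqref{eq:noisy}, $Y_m=TX_m+\eta_m$ with $\|\eta_m\|\le Q_m/\kappa+Q_{m+1}$, and
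\[
Q_{m+1}\le9\delta\bigl(\|Y_m\|+2Q_m/\kappa+Q_{m+1}\bigr).
\]
For small $\delta$ this gives $Q_{m+1}\le18\delta\|Y_m\|+Q_m/2$. Consequently
\[
\Bigl(\sum_{m\le J}Q_m^2\Bigr)^{1/2}\le2+36\delta\sqrt S,\qquad\sum_{m<J}\|\eta_m\|^2\le\frac{32}{\kappa^2}+\frac S{32}.
\]
Let $\Psi_m=\langle TX_m,X_m\rangle$. The eigenvalues of $T$ are at least $-3/2$, so
\[
\Psi_{m+1}-\Psi_m=2\langle Y_m-\eta_m,Y_m\rangle+\langle TY_m,Y_m\rangle\ge\tfrac14\|Y_m\|^2-4\|\eta_m\|^2 .
\]
Summing, $\Psi_J\ge S/8-128/\kappa^2$. On the event of Proposition~\ref{prop:excite},
\[
100^J\le\|X_J\|+Q_J\le\sqrt{JS}+2+\sqrt S ,
\]
and hence $\Psi_J\ge1$. Write $x=x_J^\perp$. Since $G(0)<0$, we obtain
\[
\langle Gx,x\rangle\ge\kappa\|x\|^2+\kappa^{2J+1}.
\]
It follows that $\|Gx\|\ge\kappa\|x\|\ge\kappa^{J+2}$. As $(L-\zeta)G=\gamma^2I$,
\[
\mathcal R(Gx_J)=\zeta+\gamma^2\frac{\langle x,Gx\rangle}{\|Gx\|^2}\le\sigma+\frac{\gamma^2}\kappa\le(1+\epsilon/4)\lambda_2 .
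\]

It remains to compute $Gx_J$ accurately. By \eqref{eq:noisy}, $\|x_m\|+q_m$ at most doubles per call, so $|x_J|\le2^{J+\ell}\one$. Start a new run with
\[
r_0=2^{-J-\ell}x_J,\qquad f_m=|r_m|,\qquad r_{m+1}=r_m-(L-\zeta)d_m .
\]
It is admissible, and $u_{m+1}^*=u_m^*-d_m$. Proposition~\ref{prop:solve} gives $\|u_{m+1}^*\|\le q_{m+1}\le7\delta(\|u_m^*\|+q_m)$. So $\|u_m^*\|+q_m$ at least halves per call, and the partial sums of $d_0+d_1+\cdots$ converge at this rate to $u_0^*$, a multiple of $Gx_J$. We have $\|u_0^*\|\le2^{O(\ell)}$, $\|(u_0^*)^\perp\|\ge2^{-O(\ell)}$ and $\epsilon\lambda_2\ge2^{-3\ell}$. After $O(\ell)$ calls, the Rayleigh quotient of the partial sum is thus within $\epsilon\lambda_2/2$ of $\mathcal R(Gx_J)$.
\end{proof}

\section{Performance analysis}
\label{sec:perf}

The nodes must still find the right tuning. They do so by a sequence of tests, flooding the outcome of each through the graph. To keep the flooding cheap, we start the search at a resolution determined by the diameter. We use the following standard bound, of the kind introduced by Alon and Milman~\cite{AM}.

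\begin{proposition}\label{prop:diam}
For $2\le k\le N$ we have $\sqrt{\lambda_k}\le12k\ell/D$.
\end{proposition}

\begin{proof}
We may assume $D>8k\ell$, since $\lambda_k\le2$. Put $R=D/(4k)$ and choose $k$ nodes spaced $\lfloor D/k\rfloor$ apart on a shortest path of length $D$. For each such node $o$, let $p_i=\exp(-\ell\,\mathrm{dist}(o,i)/R)$ and $x=(p-e^{-\ell})_+$. On an edge, $|x_i-x_j|\le(\ell/R)\max\{p_i,p_j\}$, so $\langle Lx,x\rangle\le(\ell/R)^2\|p\|^2$. Also $\|x\|\ge2^{-\ell/2}(1-e^{-\ell})\ge e^{-\ell}$, so $\|p\|\le2\|x\|$. The $k$ vectors $x$ have disjoint supports with no edges between them. The min-max principle gives $\lambda_k\le4\ell^2/R^2$.
\end{proof}

We say that the nodes \emph{recover} $v^{(j)}$ if each node $i$ outputs a real number $\hat v_i$ and, for some real $c\ne0$,
\[
\max_i|\hat v_i/c-v_i^{(j)}|\le2^{-\ell}.
\]
The common factor $c$ is also present in~\cite{SSB}. The signs of $\hat v$ then give the spectral clustering at every node with $|v_i^{(j)}|>2^{-\ell}$.

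\begin{theorem}\label{thm:main}
There are algorithms with one broadcast bit per node per round that achieve the following on every connected weighted graph, with probability at least $1-2^{-\ell}$. The implied constants are absolute.
\begin{enumerate}
\item[(a)] Given $\epsilon\in[2^{-\ell},1]$ and no information on the spectrum, the nodes stop after
\[
T_{max}=O\bigl(\ell/\sqrt{\epsilon\lambda_2}\bigr)
\]
rounds. They output a common $\hat\lambda$ with $\hat\lambda\le\lambda_2\le(1+\epsilon)\hat\lambda$, and their entries of a real vector $x$ with $\mathcal R(x)\le(1+\epsilon)\lambda_2$.
\item[(b)] If in addition $\lambda_3\ge(1+\epsilon)\lambda_2$, they recover $v^{(2)}$ within the same bound.
\item[(c)] Given $2\le k<N$ and $\Delta\ge2^{-\ell}$ such that $\sqrt{\lambda_{j+1}}-\sqrt{\lambda_j}\ge\Delta$ for $1\le j\le k$, they recover $v^{(2)},\dots,v^{(k)}$ in $O(k\ell/\Delta)$ rounds.
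\end{enumerate}
\end{theorem}

\begin{proof}
The nodes draw identifiers of $4\ell$ bits, which are distinct except with probability $4^{-\ell}$, and elect a leader. The leader announces $\hat D\in[D,2D]$, a common starting time, and an angle $\vartheta$ chosen uniformly from $2^J$ equally spaced values. This takes $O(D+\ell)=O(\ell/\sqrt{\lambda_2})$ rounds. Put $\gamma_0=\min\{1,\ell/\hat D\}$. By Proposition~\ref{prop:diam},
\begin{equation}\label{eq:start}
\sqrt{\lambda_j}\le24j\gamma_0\qquad\text{for all }j .
\end{equation}
After each test, alarms are flooded for $\hat D$ rounds, so all nodes learn the outcome. For $\gamma\le\gamma_0$, a test together with its flooding takes $O(\ell/\gamma)$ rounds. We assume for now that the high probability events of Section~\ref{sec:wave} all occur.

(a) Start with $\sigma=0$ and $\gamma=\gamma_0$, and test the tuning $(\sigma,\gamma)$ repeatedly. By \eqref{eq:edge} and Proposition~\ref{prop:test}, there are two possibilities.
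\begin{itemize}
\item If there is no alarm, then $\lambda_2>\sigma+3\gamma^2$. Increase $\sigma$ by $3\gamma^2$.
\item If there is an alarm, then $\lambda_2\le\sigma+\gamma^2/\kappa$. Stop if $\gamma^2/\kappa\le\kappa\epsilon\sigma/4$, and otherwise halve $\gamma$.
\end{itemize}
At all times $\sigma=0$ or $3\gamma^2\le\sigma<\lambda_2$, so the tuning is valid. When a value of $\gamma$ is first used, $\lambda_2-\sigma=O(\gamma^2)$, by \eqref{eq:start} or by the preceding alarm. Each value is therefore used in $O(1)$ tests. An alarm that does not stop the search implies $\lambda_2=O(\gamma^2/\epsilon)$. With \eqref{eq:start}, this shows that every value used is $\Omega(\sqrt{\epsilon\lambda_2})$. The costs form a geometric series with sum $O(\ell/\sqrt{\epsilon\lambda_2})$. At the end $\sigma\le\lambda_2\le(1+\kappa\epsilon/4)\sigma$. Output $\hat\lambda=\sigma$ and apply Proposition~\ref{prop:nogap}.

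(b) Use the edge tuning with $\gamma^2=\kappa\epsilon\sigma/4$. Then $G(\lambda_2)\ge1/2$, $|G(0)|\le\kappa$, and $0<G(\lambda_j)\le\gamma^2/(\epsilon\sigma)\le\kappa$ for $j\ge3$. Apply Proposition~\ref{prop:vector} and output $\hat v=\re(e^{\ii\vartheta}x)$. The angle is independent of $\alpha$, so $c=\re(e^{\ii\vartheta}\alpha)$ satisfies $|c|\ge2^{-J}|\alpha|$ except with probability $2^{1-J}$. By \eqref{eq:basic}, the entrywise error of $\hat v/c$ is at most $2^{\ell/2+1-J}\le2^{-\ell}$.

(c) Write $\omega_j=\sqrt{\lambda_j}$. Start with the intervals $[p\gamma_0,(p+1)\gamma_0)$ for $p=0,\dots,24k$. At a level with intervals of length $\gamma$, discard those with left endpoint above $\sqrt2$. For each remaining left endpoint $\omega$, test the band tuning $a=\gamma+\ii\omega$. Among the intervals that cause an alarm, keep the lowest $\lceil3k/\kappa\rceil$, or all if there are fewer. Stop if $\gamma\le\kappa^2\Delta/2$, and otherwise bisect the kept intervals and repeat.

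By \eqref{eq:band}, an interval containing one of $\omega_2,\dots,\omega_k$ causes an alarm. Conversely, an endpoint that causes an alarm is within $\gamma/\kappa$ of some $\omega_j$ with $j\ge2$. If this endpoint is at most $\omega_k$, we can take $j\le k$. There are at most $k(2/\kappa+1)\le3k/\kappa$ such endpoints. Hence the intervals containing $\omega_2,\dots,\omega_k$, which are present initially by \eqref{eq:start}, are always kept. Each level has $O(k)$ tests, and $\gamma_0\ge\Delta/48$. The search thus takes $O(k\ell/\Delta)$ rounds.

At the last level, let $\hat\omega_2$ be the lowest kept left endpoint, and let $\hat\omega_{j+1}$ be the lowest one above $\hat\omega_j+\Delta/2$. The preceding paragraph and the spacing assumption give, by induction, $0\le\omega_j-\hat\omega_j\le\kappa\Delta/2$ for $2\le j\le k$. Every other frequency, including $\omega_1=0$, is at distance at least $\Delta/2$ from $\hat\omega_j$. By \eqref{eq:band}, the band tuning $a=\kappa\Delta/2+\ii\hat\omega_j$ satisfies the hypothesis of Proposition~\ref{prop:vector}. We finish as in (b), with $O(\ell/\Delta)$ rounds for each $j$.

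Up to the first failure, each algorithm makes $O(N\ell)$ runs, with a constant independent of $J$. Each run fails with conditional probability at most $2^{\ell-J}$. Adding the failure probabilities for the identifiers and the angle, the total is at most $2^{-\ell}$ when $J/\ell$ is large.
\end{proof}

We now show that larger messages cannot improve the clustering time for fixed $\epsilon$. The proof is a standard locality argument, applied to two weakly coupled copies of a subdivided expander.

\begin{proposition}\label{prop:lower}
For all $m\ge1$ and all large even $p$, there is a weighted graph with at most four neighbors per node and with
\[
N=\Theta(pm),\qquad\ell=O(\log N),\qquad\lambda_2=\Theta(m^{-2}),\qquad\lambda_3\ge4\lambda_2,\qquad v^{(2)}\in\{\pm1\}^N,
\]
for which the following holds. Any randomized algorithm for anonymous nodes that runs for $T\le\frac m4\log_2p$ rounds, with messages of any size, outputs the labeling $v^{(2)}$ or $-v^{(2)}$ with probability $O(p^{-1/2})$.
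\end{proposition}

\begin{proof}
Take a cubic graph $\mathcal X$ on $p$ nodes whose second Laplacian eigenvalue is at least an absolute constant~\cite{HLW}. Form $\mathcal H$ by replacing each edge with a path of length $m$. Suppose $P_{\mathcal H}x=(\cos\theta)x$, with $x\ne0$ and $0<\theta<\pi/m$. At position $t$ on the path from $o$ to $o'$, the value of $x$ is
\[
\frac{x_o\sin((m-t)\theta)+x_{o'}\sin(t\theta)}{\sin(m\theta)} .
\]
Substituting this into the equation at $o$ shows that the restriction of $x$ to $\mathcal X$ is an eigenvector of $P_{\mathcal X}$, with eigenvalue $\cos(m\theta)<1$. Hence $\theta=\Omega(1/m)$, and $\lambda_2(\mathcal H)\ge c/m^2$ for an absolute $c\in(0,1]$.

Let $\rho=c/(10m^2)$. Take two copies of $\mathcal H$, with the same local ordering of links. Join the two copies of each node $i$ by an edge of weight $\rho\deg_{\mathcal H}(i)/(1-\rho)$. The Laplacian eigenvalues of the resulting graph are $(1-\rho)\lambda_j(\mathcal H)$ and $(1-\rho)\lambda_j(\mathcal H)+2\rho$. Thus $\lambda_2=2\rho$ and $\lambda_3\ge9\rho$, and $v^{(2)}$ equals $1$ on one copy and $-1$ on the other.

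Let $y\in\{\pm1\}^N$ be the output. Exchanging the copies is a symmetry of the network, so $\mathbb E\langle y,v^{(2)}\rangle=0$. The outputs of nodes at distance greater than $2T$ are independent. A ball of radius $2T$ has $O(m\sqrt p)$ nodes, and hence $\pi$-measure $O(p^{-1/2})$. So $\langle y,v^{(2)}\rangle$ has variance $O(p^{-1/2})$, and Chebyshev's inequality completes the proof.
\end{proof}

\begin{remark}
When $m$ is at most a fixed power of $p$, the lower bound is $\Omega(\log N/\sqrt{\lambda_2})$. Theorem~\ref{thm:main}(b) with $\epsilon=1$ labels every node of these graphs correctly in a matching number of one-bit rounds. The examples also show that the estimate $O(1/\sqrt{\lambda_2})$ for the clustering time in~\cite{SSB} needs a factor $\log N$, even when the lowest frequencies are well separated.
\end{remark}

\section{Distributed estimation of conductance}
\label{sec:cond}

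Before partitioning itself, a network may want to know whether it has a good cut at all. This is measured by the conductance
\[
\Phi=\min_{0<\pi(A)\le1/2}\ \frac{\sum_{i\in A,\,j\notin A}\pi_iP_{ij}}{\pi(A)} .
\]
Cheeger's inequality states that $\lambda_2/2\le\Phi\le\sqrt{2\lambda_2}$~\cite{Chung}. Maus and de Vos~\cite{MdV} use it to compute an estimate between $\Phi$ and $O(\sqrt\Phi)$, with high probability, in $O(\log^2N/\Phi)$ rounds of $O(\log N)$ bits. They note that this is a factor $\log N$ above their lower bound. Theorem~\ref{thm:main} removes that factor and also shortens the messages to one bit.

\begin{proposition}
With probability at least $1-2^{-\ell}$, in $O(\ell/\sqrt{\lambda_2})\le O(\ell/\Phi)$ one-bit rounds, all nodes obtain a number $\hat\Phi$ with
\[
\Phi\le\hat\Phi\le\sqrt{2.01\,\lambda_2}\le\sqrt{4.02\,\Phi}.
\]
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:main}(a) with $\epsilon=1/200$, put $\hat\Phi=(2.01\hat\lambda)^{1/2}$, and use Cheeger's inequality.
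\end{proof}

\section{Conclusions}
\label{sec:concl}

For graphs with polynomially bounded weight ratios and a fixed relative gap between $\lambda_2$ and $\lambda_3$, the worst case time for distributed spectral clustering is $\Theta(\log N/\sqrt{\lambda_2})$. It is the same for one-bit messages as for unlimited ones. Without a gap, the same number of one-bit rounds gives $\lambda_2$ and a vector that nearly attains it.

We have not shown that the dependence on $\epsilon$ and $k$ is optimal. Our constants are large and we have not tried to reduce them, so the result concerns asymptotic cost. The analysis also assumes reliable links and exact local arithmetic. Extending it to noisy links and to graphs that change in time is left open.

\begin{thebibliography}{99}
\small
\bibitem{AEM} P. Agui\'e, M. Even and L. Massouli\'e, Improved analysis of the accelerated noisy power method with applications to decentralized PCA, arXiv:2602.03682.
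\bibitem{Aitken} A. C. Aitken, On Bernoulli's numerical solution of algebraic equations, \emph{Proc. Roy. Soc. Edinburgh} 46 (1926).
\bibitem{AM} N. Alon and V. D. Milman, $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators, \emph{J. Combin. Theory Ser. B} 38 (1985).
\bibitem{BCNPT} L. Becchetti, A. Clementi, E. Natale, F. Pasquale and L. Trevisan, Find your place: Simple distributed algorithms for community detection, \emph{SIAM J. Comput.} 49 (2020).
\bibitem{CFFZ} R. Carli, F. Fagnani, P. Frasca and S. Zampieri, Efficient quantization for average consensus, arXiv:0903.1337.
\bibitem{Chung} F. Chung, \emph{Spectral Graph Theory}, AMS, 1997.
\bibitem{CD} A. Czumaj and P. Davies, Communicating with beeps, arXiv:1505.06107.
\bibitem{DD} I. Daubechies and R. DeVore, Approximating a bandlimited function using very coarsely quantized data, \emph{Ann. of Math.} 158 (2003).
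\bibitem{DBB} F. Dufoulon, J. Burman and J. Beauquier, Beeping a deterministic time-optimal leader election, \emph{DISC} 2018, 20:1--20:17.
\bibitem{Fiedler} M. Fiedler, A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory, \emph{Czechoslovak Math. J.} 25 (1975).
\bibitem{GVL} G. H. Golub and C. F. Van Loan, \emph{Matrix Computations}, Johns Hopkins University Press, 1996.
\bibitem{HP} M. Hardt and E. Price, The noisy power method: A meta algorithm with applications, \emph{NIPS} 2014.
\bibitem{Hensley} D. Hensley, Slicing convex bodies---bounds for slice area in terms of the body's covariance, \emph{Proc. Amer. Math. Soc.} 79 (1980).
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, \emph{Bull. Amer. Math. Soc.} 43 (2006).
\bibitem{KM} D. Kempe and F. McSherry, A decentralized algorithm for spectral analysis, \emph{J. Comput. System Sci.} 74 (2008).
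\bibitem{LFXZ} T. Li, M. Fu, L. Xie and J.-F. Zhang, Distributed consensus with limited communication data rate, \emph{IEEE Trans. Automat. Control} 56 (2011).
\bibitem{Luxburg} U. von Luxburg, A tutorial on spectral clustering, \emph{Stat. Comput.} 17 (2007).
\bibitem{MdV} Y. Maus \textcircled{r} T. de Vos, Distributed sparsest cut via eigenvalue estimation, arXiv:2508.19898.
\bibitem{Nesterov} Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, \emph{Soviet Math. Dokl.} 27 (1983).
\bibitem{RdF} J. L. Rubio de Francia, Factorization theory and $A_p$ weights, \emph{Amer. J. Math.} 106 (1984).
\bibitem{SSB} T. Sahai, A. Speranzon and A. Banaszuk, Hearing the clusters of a graph: A distributed algorithm, \emph{Automatica} 48 (2012), 15--24; arXiv:0911.4729.
\bibitem{TU} M. T. Toghani and C. A. Uribe, Scalable average consensus with compressed communications, arXiv:2109.06996.
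\bibitem{YYJWZ} S. Yang, W. Yang, W. Jiang, Y. Wan and L. Zhang, Optimal regret for communication-efficient decentralized online learning, arXiv:2610.38334.
\bibitem{QEF} X. X. Zheng et al., Quantitative error feedback for quantization noise reduction of filtering over graphs, arXiv:2506.01404.
\bibitem{ZKS} H. Zhu, S. Klus and T. Sahai, A dynamic mode decomposition approach for decentralized spectral clustering of graphs, arXiv:2203.00004.
\end{thebibliography}

\end{document}
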